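# The Statistical Price of Locality in Local Coordinate Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local coordinate coding learns a function of smoothness $s=1+p$ on an $m$-dimensional manifold by applying a ridge-regularized linear method to a localized code. Yu and Zhang bounded its excess risk by $O(n^{-s/(2s+m)})$. We determine, up to logarithmic factors, how far this can be improved when the coding nearly minimizes their localization measure and has fewer anchor points than labeled examples. For codings of bounded norm, which include all nonnegative codings, there are three regimes. The original rate is optimal when $m\le 2s$. The optimal rate is $n^{-1/4}$ throughout $2s\le m\le 4s$. The minimax rate is attainable only when $m\ge 4s$. The lower bound concerns the actual risk under the absolute loss, and holds for every such coding and every regularization parameter. We also construct equally local codings with rare large coefficients of both signs, whose estimation error is inversely proportional to the coding norm. This dependence is optimal when $m\le 2s$, and it shows that enforcing nonnegativity can cost a power of $n$ whenever $m<3s$.

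## 1 Introduction

Suppose that we wish to predict $y$ from $x\in\mathbb R^d$ using $n$ labeled examples, and that $x$ lies on a manifold of dimension $m\ll d$. Yu and Zhang [1] proposed a method in two stages. The first uses no labels. It chooses $N$ anchor points and writes each $x$ approximately as an affine combination of them, so as to make a localization measure $Q$ small. The second fits a linear function of the coefficients, with a Lipschitz loss and a ridge penalty. For targets of smoothness $s$, they obtain $Q=O(N^{-s/m})$ and excess risk

$$O\big(N^{-s/m}+\sqrt{N/n}\big).$$

Many different codings minimize $Q$ up to a constant factor. This paper asks how well the best of them learns. If the coefficient vectors have norm at most $\Lambda$, the answer, up to logarithms and in the ranges stated in Section 3, is

$$N^{-s/m}+\frac{1}{\sqrt n}\min\Big\{\frac{\sqrt N}{\Lambda},\;N^{s/m}\Big\}.\tag{1}$$

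The two entries of the minimum describe different effects. The second is of order $1/Q$, so improving locality increases the estimation error. This produces the rate $n^{-1/4}$ over a whole range of dimensions. The first decreases with the coding norm, whereas the bound of [1] increases with it. This gives a statistical answer to the question, raised in [1], of whether the coefficients should be forced to be nonnegative.

## 2 Local Coordinate Coding

We recall the setting of [1], with the Euclidean norm. Fix $p\in(0,1]$ and put $s=1+p$. Let $\mu$ be the distribution of $x$, with compact support $\mathcal M\subset\mathbb R^d$.

**Definition 2.1 (Smoothness).** A function $f$ on $\mathbb R^d$ is $(\alpha,\beta,p)$-smooth if it is $\alpha$-Lipschitz and
$$|f(x')-f(x)-\nabla f(x)^\top(x'-x)|\le\beta\|x'-x\|^s\quad\text{for all }x,x'.$$
Let $\mathcal F$ be the class of $(1,1,p)$-smooth functions with $|f|\le1$.

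**Definition 2.2 (Coding).** A coding $(\gamma,C)$ consists of a finite set $C\subset\mathbb R^d$ and measurable functions $\gamma_v$, $v\in C$, that sum to one on $\mathcal M$. Write
$$\gamma(x)=\sum_v\gamma_v(x)v,\qquad \|x\|_\gamma^2=\sum_v\gamma_v(x)^2,\qquad f_w(x)=\sum_vw_v\gamma_v(x).$$
The localization measure is $Q=\mathbb E\,q(x)$, where
$$q(x)=\|x-\gamma(x)\|+\sum_v|\gamma_v(x)|\,\|v-\gamma(x)\|^s.$$

**Lemma 2.1 (Linearization, [1]).** If $f$ is $(\alpha,\beta,p)$-smooth, then
$$\Big|f(x)-\sum_v\gamma_v(x)f(v)\Big|\le\max(\alpha,\beta)\,q(x).$$

**Definition 2.3 (Geometry).** The set $\mathcal M$ is a *$p$-smooth manifold* of dimension $m$ if, for some constant $c$:

- it can be covered by $cr^{-m}$ balls of radius $r$, for every $r\le1$;
- each $u\in\mathcal M$ has a subspace $T_u$ of dimension at most $m$ with $\operatorname{dist}(x-u,T_u)\le c\|x-u\|^s$ for all $x\in\mathcal M$.

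The distribution $\mu$ is *regular* if $c^{-1}r^m\le\mu(B(x,r))\le cr^m$ for all $x\in\mathcal M$ and $r\le1$.

The uniform distribution on $[0,1]^m$ satisfies both definitions. We study the following codings.

**Definition 2.4 (Admissible Coding).** Fix a sufficiently large constant $K$. For $\Lambda\ge1$, let $\mathcal A(N,\Lambda)$ be the set of codings with
$$|C|\le N,\qquad Q\le KN^{-s/m},\qquad \sup_{x\in\mathcal M}\|x\|_\gamma\le\Lambda .$$

With constant $\Lambda$, these are the three estimates supplied by the manifold coding theorem of [1]. For regular $\mu$, every coding with $N$ anchors has $Q$ of order at least $N^{-s/m}$ (Lemma 6.1). The second condition therefore says that the first stage has been solved up to a constant factor. Every nonnegative coding has $\|x\|_\gamma\le1$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $m$, $p$, $K$ and the constants of Definition 2.3. They do not depend on $d$, $n$, $N$, $\Lambda$ or the regularization parameter. The word "large" means larger than such a constant.

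The analysis of [1] uses the weights $w_v=f(v)$, whose norm can be $\sqrt N$. When $m>2s$, an admissible coding can allow much smaller weights.

**Theorem 2.1 (Small Weights).** Let $\mathcal M$ be a $p$-smooth manifold and let $N$ be large. There is a nonnegative coding in $\mathcal A(N,1)$ such that every $f\in\mathcal F$ has a weight vector $w$ with $\sup_{\mathcal M}|f-f_w|\lesssim N^{-s/m}$ and
$$\|w\|\lesssim W_N:=\begin{cases}N^{1/2},&m\le2s,\\ N^{s/m},&2s<m<4s,\\ N^{1/4}\log^{3/2}N,&m=4s,\\ N^{1/2-s/m},&m>4s.\end{cases}$$

The coding mixes all dyadic scales. Scale $r$ receives total weight at most of order $N^{-s/m}r^{-s}$, as the constraint on $Q$ requires.

## 3 Learning Theory

We use the absolute loss, with labels in $[-1,1]$. This loss is covered by the generalization theorem of [1], so a lower bound for it limits any improvement of that theorem. Given $n$ independent examples and $\lambda>0$, let
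$$\hat w=\arg\min_wJ(w),\qquad J(w)=\frac1n\sum_{i=1}^n|f_w(x_i)-y_i|+\lambda\|w\|^2 .$$
Let $\bar f_w$ be $f_w$ clipped to $[-1,1]$. The worst-case excess risk is
$$R=R(\gamma,C,\lambda)=\sup_{P(y|x)}\Big\{\mathbb E|\bar f_{\hat w}(x)-y|-\inf_{f\in\mathcal F}\mathbb E|f(x)-y|\Big\}.$$
The coding and $\lambda$ may depend arbitrarily on $\mu$ and $n$, but not on the labels or their law. Clipping can only reduce the loss, so the lower bound below also holds without it.

**Theorem 3.1 (Lower Bound).** Let $\mu$ be regular, let $n$ be large, and suppose that $\Lambda^2N\le n/\log^4n$. For every coding in $\mathcal A(N,\Lambda)$ and every $\lambda>0$,
$$R\;\gtrsim\;N^{-s/m}+\frac{1}{\sqrt n\,\log^2n}\min\Big\{\frac{\sqrt N}{\Lambda},\;N^{s/m}\Big\}.$$

In particular, if $m\ge2s$ and $\Lambda$ is bounded, then
$$R\gtrsim Q\qquad\text{and}\qquad R\cdot Q\gtrsim\frac1{\sqrt n\,\log^2n}.$$

The reason is as follows. A local coding puts weight only about $Q$ on distant anchors, so even a constant function needs a long weight vector. The penalty must therefore be weak. But locality also forces the design matrix to have order $N$ large singular values. Under a weak penalty, all these directions fit noise.

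The next two theorems give the corresponding upper bounds.

**Theorem 3.2 (Nonnegative Coding).** Let $\mu$ be any distribution on a $p$-smooth manifold, and let $N\le n$ be large. For the coding of Theorem 2.1 and $\lambda=1/(W_N\sqrt n)$,
$$R\lesssim N^{-s/m}+\frac{\min\{\sqrt N,\,N^{s/m}\}}{\sqrt n},$$
with an additional factor $\log^{3/2}N$ when $m=4s$. The same bound holds without clipping for every convex $1$-Lipschitz loss.

**Theorem 3.3 (Signed Coding).** Let $\mu$ be uniform on $[0,1]^m$, let $n$ and $N$ be large, and suppose that
$$\Lambda\ge3,\qquad\Lambda^2N\le n/\log^4n,\qquad N^{s/m}\le\sqrt n/\log^2n .$$
There is a coding in $\mathcal A(N,\Lambda)$, with $\gamma(x)=x$ and at most $2^{m+1}+1$ nonzero coefficients at each point, such that for $\lambda=n^{-2}$,
$$R\lesssim N^{-s/m}+\frac1\Lambda\sqrt{\frac{N\log n}{n}} .$$

Outside a small set, this coding is ordinary multilinear interpolation. On the small set we add a large multiple of a second difference. Training points that fall there act as an $\ell_1$ penalty on the roughness of $w$. A larger multiple allows a smaller set, which explains the factor $1/\Lambda$.

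Together, the three theorems establish (1). We now optimize over the number of anchors.

**Corollary 3.1 (Optimal Rates).** The following rates are exact up to powers of $\log n$, among admissible codings with $\Lambda^2N\le n/\log^4n$.

(a) Let $\mu$ be regular on a $p$-smooth manifold and let $\Lambda$ be fixed. The smallest possible $R$ is
$$n^{-s/(2s+m)}\ \ (m\le2s),\qquad n^{-1/4}\ \ (2s\le m\le4s),\qquad n^{-s/m}\ \ (m\ge4s).$$
Nonnegative codings attain it.

(b) Let $\mu$ be uniform on $[0,1]^m$ and let $\Lambda$ be allowed to grow. The smallest possible $R$ is
$$n^{-1/2}\ \ (m\le s),\qquad n^{-s/(s+m)}\ \ (s\le m\le3s),$$
and it is the same as in (a) for $m\ge3s$.

For example, take $p=1$. With bounded coding norm, the rate of [1] is optimal for $m\le4$, and the optimal rate is $n^{-1/4}$ for each of $m=4,\dots,8$. On the square, nonnegative admissible codings cannot beat $n^{-1/3}$, while signed ones reach $n^{-1/2}$.

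## 4 Relationship to Other Work

The closest work is [1] and its conference version [2]. Later refinements add local tangent directions [3] or higher-order terms [4] to improve the approximation. Mueller, Murphy and Tasissa [5] relate nonnegative local codes to Delaunay triangulations. We know of no earlier lower bound on the risk of the second stage that covers all near-minimizers of $Q$.

A second line of work concerns unrestricted learners. On the cube, chaining [6] gives excess risk $n^{-\min(1/2,s/m)}$ over $\mathcal F$, up to a logarithm, and this is the minimax rate. Our lower bound is polynomially larger when $m<4s$ and $\Lambda$ is bounded, so it cannot follow from a minimax argument. Lower bounds specific to empirical risk minimization appear in [7, 8], and in [7] they too rest on a negative fluctuation of the empirical risk. Here we need a bound that is uniform over feature maps and penalties. Lemma 6.4 provides one by gradually replacing random labels with zeros. Lemma 6.1 is the classical counting argument of [9].

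The constructions also use known ideas. Theorem 2.1 uses the telescoping sum of chaining, with scale weights chosen to meet the constraint on $Q$. Theorem 3.3 uses a penalty at the threshold level of wavelet shrinkage [10]. It is known that an $\ell_1$ penalty can be written as extra observations under the absolute loss [11], and that perturbing inputs regularizes [12]. Our construction places such a penalty inside a deterministic coding without changing the order of $Q$.

Table 1 compares the exponents.

| Dimension | Bound of [1] | Nonnegative or bounded norm | Signed, growing norm | Minimax |
|---|---|---|---|---|
| $m\le s$ | $s/(2s+m)$ | $s/(2s+m)$ | $1/2$ | $1/2$ |
| $s\le m\le2s$ | $s/(2s+m)$ | $s/(2s+m)$ | $s/(s+m)$ | $1/2$ |
| $2s\le m\le3s$ | $s/(2s+m)$ | $1/4$ | $s/(s+m)$ | $s/m$ |
| $3s\le m\le4s$ | $s/(2s+m)$ | $1/4$ | $1/4$ | $s/m$ |
| $m\ge4s$ | $s/(2s+m)$ | $s/m$ | $s/m$ | $s/m$ |

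*Table 1: The exponent $a$ in the excess risk $n^{-a}$ on $[0,1]^m$. The third and fourth columns are Corollary 3.1.*

## 5 Conclusion

Minimizing the localization measure gives the best order of approximation, but it restricts what a ridge penalty can achieve afterwards. We have determined this restriction up to logarithms. With bounded coding norm it costs a power of $n$ exactly when $m<4s$. Large signed coefficients recover part or all of the loss when $m<3s$.

Some cases remain open. The lower bound does not cover $\Lambda^2N>n/\log^4n$, a parameter $\lambda$ selected from the labels, or the hinge loss. Theorem 3.3 is proved only on the cube, and it uses clipping. Its coding is discontinuous and depends on $n$.

## 6 Proofs

Throughout, $\delta=N^{-1/m}$, $L=n/N$, and $\xi_1,\dots,\xi_n$ are independent fair signs. We write $P_n$ and $P$ for sample and population averages. Besides Sauer's lemma and the usual concentration inequalities, we use three published results.

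**(T1) Stability** [13, Corollary 13.8]. If the loss is convex and $1$-Lipschitz in $w$, then for every $w$ the ridge estimator satisfies
$$\mathbb E\,\mathrm{Risk}(\hat w)\le\mathrm{Risk}(w)+\lambda\|w\|^2+2/(\lambda n).$$

**(T2) Relative deviations** [14, Theorem 5.1]. Suppose that a family of sets cuts out at most $k$ subsets of any $2n$ points. With probability at least $1-\eta$, every set $S$ in the family satisfies $P_n(S)\le2P(S)+4n^{-1}\log(4k/\eta)$.

**(T3) Contraction** [15]. For $1$-Lipschitz functions $G_i$ and arbitrary functions $u_i(w)$ and $c(w)$,
$$\mathbb E\sup_w\Big[c(w)+\sum_i\xi_iG_i(u_i(w))\Big]\le\mathbb E\sup_w\Big[c(w)+\sum_i\xi_iu_i(w)\Big].$$

### 6.1 Proof of Theorem 2.1

Let $r_j=2^{-j}$ and take $r_j$-covers of $\mathcal M$ of size $O(r_j^{-m})$, for $0\le j\le k$. Assign each $x$ to a nearest point of the finest cover, and each cover point to a nearest point of the next coarser cover. This gives nested measurable partitions. Level $j$ has $O(r_j^{-m})$ nonempty cells, each of diameter $O(r_j)$. Choose $k$ with $r_k\asymp\delta$ so that there are at most $N/(2m+1)$ cells in total.

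**The coding.** Pick $u_A\in A$ in each cell $A$, and write $T_A=T_{u_A}$. Let $A$ have level $j$ and parent $A'$. Let $\pi_A$ be the orthogonal projection onto $u_A+T_A+T_{A'}$, omitting $T_{A'}$ at level $0$. Then $\|x-\pi_Ax\|\lesssim r_j^s$ on $A$.

The closure of $\pi_A(A)$ has affine dimension $e\le2m$. Choose an $e$-simplex of maximal volume with vertices in this closure. By maximality, all points of $\pi_A(A)$ have barycentric coordinates in $[-1,1]$. They therefore lie in the larger simplex on which all coordinates are at least $-1$.

The vertices of the larger simplex are the anchors of $A$. Each is an affine combination of points in the closure of $\pi_A(A)$, with coefficients of total absolute value at most $4m+1$. In particular, each lies within $O(r_j)$ of every point of $A$.

For $x\in A$, let $\gamma^j(x)$ be the barycentric coordinates of $\pi_Ax$ in the larger simplex. Given weights $t_j\ge0$ with sum one, concatenate the vectors $t_j\gamma^j(x)$. This is a nonnegative coding with
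$$\|x-\gamma(x)\|\lesssim\sum_jt_jr_j^s,\qquad q(x)\lesssim\sum_jt_jr_j^s.\tag{2}$$
Anchors that coincide can be separated afterwards by arbitrarily small shifts. This preserves (2) and does not change $f_w$.

If $m\le2s$, take $t_k=1$ and $w_v=f(v)$, and apply Lemma 2.1.

**The weights for $m>2s$.** Put $\Sigma=\sum_{j\le k}r_j^{(4s-m)/3}$ and
$$t_j=(r_k/r_j)^s\,r_j^{(4s-m)/3}/\Sigma\quad(j<k),\qquad t_k=1-\sum_{j<k}t_j\ge r_k^{(4s-m)/3}/\Sigma.$$
Then $\sum_jt_jr_j^s\le2r_k^s$, so the coding is admissible.

Given $f\in\mathcal F$, let $\ell_A(x)=f(u_A)+\nabla f(u_A)^\top\operatorname{proj}_{T_A}(x-u_A)$. On $A$ we have $|f-\ell_A|\lesssim r_j^s$. Put $d_A=\ell_A-\ell_{A'}$, with $\ell_{A'}=0$ at level $0$.

The affine function $d_A$ is $O(r_j^s)$ on $A$ and satisfies $d_A\circ\pi_A=d_A$. It is therefore $O(r_j^s)$ at the anchors of $A$. Give each such anchor the weight $w_v=d_A(v)/t_j$. Then $f_w$ telescopes to $\ell_A$ on each finest cell $A$, so $|f-f_w|\lesssim\delta^s$. Moreover,
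$$\|w\|^2\lesssim\sum_jr_j^{2s-m}t_j^{-2}\lesssim\delta^{-2s}\Sigma^3 .$$
Finally, $\Sigma$ has order $1$, $\log N$ or $\delta^{(4s-m)/3}$ according as $m<4s$, $m=4s$ or $m>4s$. ∎

### 6.2 Proof of Theorem 3.1

Regularity implies $\mu(B(v,r))\lesssim\min(r,1)^m$ for all $v\in\mathbb R^d$ and $r>0$.

For $h\le1$, let $z_1,\dots,z_D$ be a maximal $5h$-separated subset of $\mathcal M$, and let $B_j=B(z_j,h)$. Then $D\asymp h^{-m}$ and $\mu(B_j)\asymp1/D$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\psi_j(x)=\psi(\|x-z_j\|/h)$.

The $\psi_j$ have disjoint supports. For $\sigma\in[-1,1]^D$, the function $\psi_\sigma=\sum_j\sigma_j\psi_j$ has gradient of norm $O(h^{-1})$ and Hessian of operator norm $O(h^{-2})$. Hence it is $(O(h^{-1}),O(h^{-s}),p)$-smooth.

**Lemma 6.1 (Approximation).** Every coding with $|C|\le N$ has $R\gtrsim\delta^s$ and $Q\gtrsim\delta^s$.

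*Proof.* Choose $h\asymp\delta$ so that $D/N$ is large. Let $\sigma$ be uniform on $\{\pm1\}^D$. Take the noiseless labels $y=ch^s\psi_\sigma(x)$, with $c$ small enough that this function belongs to $\mathcal F$.

Fix points $x_j\in B_j$, and count zero as a positive sign. By Sauer's lemma, the vector $(\operatorname{sign}f_w(x_j))_j$ takes at most $(eD/N)^N$ values as $w$ varies. Each value is within Hamming distance $D/4$ of $\sigma$ with probability at most $e^{-D/8}$. Thus
$$\mathbb E_\sigma\min_w\#\{j:\operatorname{sign}f_w(x_j)\ne\sigma_j\}\ge D/8.$$
A wrong sign costs at least $ch^s$, even after clipping. Averaging over independent $x_j\sim\mu(\cdot\mid B_j)$ gives $\mathbb E_\sigma\inf_wP|\bar f_w-y|\gtrsim h^s$. This bounds $R$, and it bounds $Q$ by Lemma 2.1. ∎

This proves the theorem for bounded $N$. From now on $N$ is large and the coding lies in $\mathcal A(N,\Lambda)$. Put
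$$\rho=N^{-\min(1/2,\,s/m)}\log n .$$

**Lemma 6.2 (Strong Penalty).** There is a constant $c_1$ such that $\lambda\ge c_1\rho/\sqrt n$ implies $R\ge1/(4\rho\sqrt n)$.

*Proof.* Let $U=\{x:q(x)\le4K\delta^s,\ \operatorname{dist}(x,C)\ge c\delta\}$. For small $c$, Markov's inequality and regularity give $\mu(U)\ge1/2$.

Since $s>1$ and $N$ is large, $\|x-\gamma(x)\|\le c\delta/2$ on $U$. Hence $\|v-\gamma(x)\|\ge\|v-x\|/2$ for all $v\in C$, and
$$\sum_v|\gamma_v(x)|\,\|v-x\|^s\lesssim\delta^s,\qquad\sum_v|\gamma_v(x)|\lesssim1\qquad(x\in U).\tag{3}$$

Define the vectors $a(x)=1_U(x)\,[\,|\gamma_v(x)|\,]_v$ and $b=\mathbb E\,a(x)$. For $r=2^jc\delta$, $j\ge0$, let $b^r$ be the contribution to $b$ from pairs with $r\le\|v-x\|<2r$. By (3),
$$\|b^r\|_1\lesssim(\delta/r)^s,\qquad\|b^r\|_\infty\lesssim(\delta/r)^s\min(r,1)^m .$$
Therefore
$$\|b\|\lesssim\sum_r(\delta/r)^s\min(r,1)^{m/2}\lesssim\rho.\tag{4}$$

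Set $\theta=1/(\rho\sqrt n)\le1$. Start with fair signs as labels, and let $J^0$ and $\hat w^0$ be the objective and its minimizer. Negating all labels negates $\hat w^0$, so $\mathbb E\bar f_{\hat w^0}(x)=0$ for every $x$.

Now change each label $-1$ at a point of $U$ to $+1$, independently with probability $\theta$. The new labels satisfy $\mathbb E[y\mid x]=\theta1_U(x)$. Let $J$ and $\hat w$ refer to them, and let $F$ be the set of changed indices. Strong convexity gives
$$2\lambda\|\hat w-\hat w^0\|^2\le(J-J^0)(\hat w^0)-(J-J^0)(\hat w)\le2\|\hat w-\hat w^0\|\,\Big\|\frac1n\sum_{i\in F}a(x_i)\Big\|.$$
The last vector has mean $\theta b/2$ and total variance $O(1/n)$. Thus $\mathbb E\|\hat w-\hat w^0\|\lesssim1/(\lambda\sqrt n)$. By (4), if $c_1$ is large,
$$\mathbb E[1_U(x)\bar f_{\hat w}(x)]\le\|b\|\;\mathbb E\|\hat w-\hat w^0\|\le\tfrac14 .$$
For $|u|\le1$ and $y=\pm1$ we have $|u-y|=1-uy$. Comparison with $f\equiv1$ now gives $R\ge\theta(\mu(U)-\frac14)\ge\theta/4$. ∎

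Let $Z$ be the design matrix, $Z_{iv}=\gamma_v(x_i)$.

**Lemma 6.3 (Spectrum).** There is a constant $c_0>0$ such that, with probability at least $1/2$, at least $c_0N$ singular values of $Z$ are at least $\sqrt{c_0L}$.

*Proof.* Take $h=T\delta$ for a large constant $T$, and put $\Phi_j(x)=\sum_v\gamma_v(x)\psi_j(v)$. Apply Lemma 2.1 to $\psi_\sigma$ and maximize over $\sigma$. This gives
$$\sum_j|\Phi_j(x)-\psi_j(x)|\lesssim h^{-s}q(x).$$
Call $x$ *good* if the left side is at most $1/4$. The other points have measure $O(T^{-s})$. For large $T$, good points therefore carry at least half of the mass of $B_j$ for all but $D/4$ indices $j$. Also, at most $D/4$ of the disjoint balls $B(z_j,2h)$ contain more than $4N/D$ anchors.

Discard both exceptional sets of indices, leaving $k\ge D/2\gtrsim N$ indices. Since $L\ge\log^4n$, Chernoff's bound shows that with probability at least $1/2$, every remaining $B_j$ contains $\gtrsim L$ good sample points.

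Let $A$ be the $k\times n$ matrix whose $j$th row averages over the good sample points in $B_j$. Let $\Psi$ be the $|C|\times k$ matrix with entries $\psi_j(v)$. The rows of $A$ have disjoint supports, and so do the columns of $\Psi$. Hence $\|A\|\lesssim L^{-1/2}$ and $\|\Psi\|\lesssim1$.

We have $AZ\Psi=I+E$, where each row of $E$ has $\ell_1$ norm at most $1/4$. Thus $\|E\|_F^2\le k/16$, and at most $k/4$ singular values of $E$ exceed $1/2$. It follows that at least $3k/4$ singular values of $AZ\Psi$ are at least $1/2$. As many singular values of $Z$ are at least $1/(2\|A\|\|\Psi\|)$. ∎

The next lemma shows that an estimator which fits random labels must have large excess risk for some label law. Fix $H\in(0,1]$. For $\theta\in[0,1]$, consider labels independent of $x$ that equal $0$ with probability $\theta$, and otherwise equal $\pm H$ with equal probabilities. Define the expected training gain
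$$g(\theta)=\mathbb E\,[J(0)-J(\hat w)].$$

**Lemma 6.4 (Gain and Risk).** For every coding with $|C|\le N$ and every $\lambda>0$,
$$g(0)\lesssim R\log n+HN\log n/n .$$

*Proof.* Write $\chi(x)=\min(|f_{\hat w}(x)|,H)$. Under the law with parameter $\theta$, a prediction $u$ satisfies $\mathbb E|u-y|-\mathbb E|y|\ge\theta|u|$. Comparison with $f\equiv0$ gives
$$\theta\,\mathbb EP\chi\le R.\tag{5}$$

Each set $\{x:|f_w(x)|>t\}$ is the preimage of a union of two halfspaces in $\mathbb R^{|C|}$. These sets cut out at most $(2n+1)^{2N+2}$ subsets of $2n$ points. Apply (T2) with $\eta=1/n$ and integrate over $t\in[0,H]$ to obtain
$$\mathbb EP_n\chi\le2\,\mathbb EP\chi+O(HN\log n/n).\tag{6}$$

To pass from $\theta$ to $\theta'>\theta$, replace each nonzero label by zero, independently with probability $(\theta'-\theta)/(1-\theta)$. Such a replacement increases $|u-y|-|y|$ by
$$|u|+|y|-|u-y|\le2\min(|u|,H).$$
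Evaluating the new objective at the old minimizer therefore gives
$$g(\theta)-g(\theta')\le\frac{2(\theta'-\theta)}{1-\theta}\,\mathbb EP_n\chi,$$
where the right side is computed under $\theta$. With (5) and (6), this yields
$$g(\theta)-g(2\theta)\le8R+O(\theta HN\log n/n)\qquad(0<\theta\le1/2).$$
It also yields $g(0)-g(2^{-k})\le2H/n$ for $k=\lceil\log_2n\rceil$. Sum over $\theta=2^{-k},\dots,1/2$ and use $g(1)=0$. ∎

**Completion of the proof.** We bound $g(0)$ from below. The labels are $y_i=H\xi_i$, with $H$ still to be chosen.

Let $\Pi$ project onto the left singular vectors of $Z$ whose singular values are at least $\sqrt{c_0L}$. By Lemma 6.3, $\mathbb E\operatorname{tr}\Pi\ge c_0N/2$. Since $\Pi\preceq ZZ^\top/(c_0L)$,
$$\Pi_{ii}\le\nu:=\frac{\Lambda^2}{c_0L}\lesssim\log^{-4}n .$$
Choose
$$a=\min\Big\{\frac{c_0}{2\lambda N},\ \frac1{4\sqrt{\nu\log n}}\Big\},\qquad H=4a\sqrt{\nu\log n}\le1,\qquad w=aZ^+\Pi\xi,$$
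where $Z^+$ is the pseudoinverse. Then $u_i:=f_w(x_i)=a(\Pi\xi)_i$. Conditionally on the inputs,
$$\mathbb E\sum_i\xi_iu_i=a\operatorname{tr}\Pi,\qquad\lambda\,\mathbb E\|w\|^2\le\frac{\lambda a^2\operatorname{tr}\Pi}{c_0L}\le\frac{a\operatorname{tr}\Pi}{2n}.$$

Because $\sum_j\Pi_{ij}^2=\Pi_{ii}$, Hoeffding's inequality gives $\Pr(|u_i|>t)\le2e^{-t^2/(2a^2\nu)}$. Hence $2\,\mathbb E(|u_i|-H)_+\le Hn^{-8}$. The identity
$$|u-H\xi|-H=-\xi u+2(\xi u-H)_+$$
now shows that
$$g(0)\ge\mathbb E[J(0)-J(w)]\ge\frac{c_0aN}{4n}-Hn^{-8}.$$

Since $H\log n\lesssim a/\sqrt{\log n}$, both $Hn^{-8}$ and the error term in Lemma 6.4 are $o(aN/n)$. Therefore
$$R\gtrsim\frac{aN}{n\log n}\gtrsim\frac1{\log n}\min\Big\{\frac1{\lambda n},\ \frac1\Lambda\sqrt{\frac N{n\log n}}\Big\}.\tag{7}$$

If $\lambda\ge c_1\rho/\sqrt n$, use Lemma 6.2. Otherwise $1/(\lambda n)\gtrsim1/(\rho\sqrt n)$, and we use (7). As $1/\rho=\min\{\sqrt N,N^{s/m}\}/\log n$ and $\Lambda\ge1$, both cases give the second term of the theorem. Lemma 6.1 gives the first. ∎

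### 6.3 Proof of Theorem 3.2

Since $\|x\|_\gamma\le1$, the loss is $1$-Lipschitz in $w$. Apply (T1) with the weights of Theorem 2.1. The excess risk is at most a constant times
$$\delta^s+\lambda W_N^2+\frac1{\lambda n}\asymp\delta^s+\frac{W_N}{\sqrt n}.$$
This is the claim for $m\le4s$. For $m>4s$ we have $W_N/\sqrt n=\delta^s\sqrt{N/n}\le\delta^s$. ∎

### 6.4 Proof of Theorem 3.3

Let $r_j=2^{-j}$. Let $C$ be the grid of mesh $r_k$ in $[0,1]^m$, where $k$ is the largest integer with $(2^k+1)^m\le N$. The *level* of $z\in C$ is the least $j\ge0$ with $z\in r_j\mathbb Z^m$, and we write $r_z=r_j$. Let $C'$ be the set of nodes of positive level.

Let $I_jw$ be the piecewise multilinear interpolant of $w$ on the grid of mesh $r_j$, with $I_{-1}=0$ and $I=I_k$. For $z$ of level $j$, put $\Delta_zw=w_z-(I_{j-1}w)(z)$. Let $\phi_z$ be the multilinear hat function at $z$ on the grid of mesh $r_j$. Then
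$$Iw=\sum_{z\in C}(\Delta_zw)\,\phi_z,\qquad P\phi_z^2\le P\phi_z\le r_z^m.\tag{8}$$
For $z\in C'$, the functional $\Delta_z$ annihilates affine functions. Its coefficients have total absolute value $2$ and involve at most $2^m+1$ nodes, all within $O(r_z)$ of $z$.

**The coding.** Put
$$\kappa=\sqrt{\log n/n},\qquad\tau_z=c_*\kappa\,r_z^{m/2},\qquad B=(\Lambda-1)/2,$$
where $c_*$ depends only on $m$ and is fixed below. For each $z\in C'$, choose a set $S_z$ of measure $\tau_z/B$, divided equally among the finest cells in the support of $\phi_z$.

A finest cell lies in at most $2^m$ such supports at each level. The total fraction of the cell required is therefore at most
$$\epsilon:=\sum_{j\le k}2^mc_*\kappa\,r_j^{-m/2}/B\lesssim\kappa\sqrt N/\Lambda=o(1).$$
We may thus take the $S_z$ to be disjoint. Their union $S$ has measure at most $\epsilon$. Define the coding by
$$f_w(x)=Iw(x)+B\sum_{z\in C'}1_{S_z}(x)\,\Delta_zw .$$

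This formula reproduces affine functions, so the coefficients sum to one and $\gamma(x)=x$. Their total absolute value is at most $1+2B=\Lambda$, and at most $2^{m+1}+1$ of them are nonzero. Moreover,
$$Q\lesssim\delta^s+\sum_{z\in C'}\tau_zr_z^s\lesssim\delta^s+\kappa\sum_{j\le k}r_j^{s-m/2}\lesssim\delta^s+\kappa\log n\,\max\{1,\delta^s\sqrt N\}\lesssim\delta^s,$$
by the two restrictions on $N$. The coding is admissible.

**The induced penalty.** Define
$$G_w(x,y)=\begin{cases}|Iw(x)-y|,&x\notin S,\\-|Iw(x)|-1,&x\in S.\end{cases}$$
Then
$$|f_w(x)-y|\ge G_w(x,y)+B\sum_{z\in C'}1_{S_z}(x)|\Delta_zw|.$$
Since $J(\hat w)\le J(0)\le1$ and $\lambda=n^{-2}$, we always have $\|\hat w\|\le n$.

Each $S_z$ has expected sample count $n\tau_z/B\gtrsim\log^2n$. Outside an event of probability $n^{-10}$, every $S_z$ receives at least half of its expected count. On that event $\sum_z\tau_z|\Delta_z\hat w|\le2n^2$. Hence, for any $f\in\mathcal F$,
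$$\mathbb E\Big[P_nG_{\hat w}+\frac12\sum_{z\in C'}\tau_z|\Delta_z\hat w|\Big]\le\mathbb EJ(\hat w)+\frac1n\le P|f-y|+Q+\frac2n.\tag{9}$$
The last step compares $\hat w$ with $[f(v)]_{v\in C}$ and uses Lemma 2.1.

**Uniform deviation.** Put
$$\|w\|_*=\sum_{z\in C}r_z^{m/2}|\Delta_zw|,\qquad X=\max_{z\in C}\Big|\frac1n\sum_i\xi_i\,r_z^{-m/2}\phi_z(x_i)\Big|.$$
The summands have variance at most $1$ and are bounded by $\sqrt N$. Bernstein's inequality gives $\Pr(X>10\kappa)\le n^{-10}$. Also, $\|w\|_*\le2n^2$ when $\|w\|\le n$.

The function $G_w$ is $1$-Lipschitz in $Iw(x)$. Symmetrization, (T3) and (8) therefore give
$$\begin{aligned}
\mathbb E\sup_{\|w\|\le n}\big[(P-P_n)G_w-20\kappa\|w\|_*\big]
&\le2\,\mathbb E\sup_{\|w\|\le n}\Big[\frac1n\sum_i\xi_iIw(x_i)-10\kappa\|w\|_*\Big]\\
&\le4n^2\,\mathbb E(X-10\kappa)_+\le\frac1n .
\end{aligned}\tag{10}$$

**The risk.** Let $\mathcal L(w)=P[1_{S^c}|Iw-y|]$. On a cell, the maximum absolute value of a multilinear function is at most a constant times its mean absolute value. Since $S$ occupies at most a fraction $\epsilon=o(1)$ of each finest cell,
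$$P|Iw|\le2(\mathcal L(w)+1),\qquad PG_w\ge\mathcal L(w)-O(\epsilon)(\mathcal L(w)+1).$$
Applying the same fact to $I_0w$ on the whole cube, and using (8), gives
$$\sum_{z\notin C'}|w_z|\lesssim P|I_0w|\le P|Iw|+\sum_{z\in C'}r_z^m|\Delta_zw|.$$
Thus, for a constant $c_m$ depending only on $m$,
$$\|w\|_*\le c_m\Big(\mathcal L(w)+1+\sum_{z\in C'}r_z^{m/2}|\Delta_zw|\Big).$$

Take $c_*=40c_m$. The penalty in (9) then absorbs the sum over $C'$ arising from (10), and we obtain
$$\mathbb E\mathcal L(\hat w)\le P|f-y|+Q+\frac3n+O(\epsilon+\kappa)\big(\mathbb E\mathcal L(\hat w)+1\big).$$
Since $P|f-y|\le2$ and $\epsilon+\kappa=o(1)$, it follows that
$$\mathbb E\mathcal L(\hat w)\le P|f-y|+O(\delta^s+\epsilon+\kappa).$$
The clipped predictor has loss at most $2$ on $S$, so its risk is at most $\mathcal L(\hat w)+2\epsilon$. Finally, $\kappa\le\delta^s$ by assumption. ∎

### 6.5 Proof of Corollary 3.1

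We suppress powers of $\log n$.

(a) By Theorems 3.1 and 3.2, we must minimize $N^{-s/m}+N^{\min(1/2,s/m)}/\sqrt n$ over $N\le n$. In the three ranges, the minimizers are $N=n^{m/(2s+m)}$, $N=n^{m/(4s)}$ and $N=n$.

(b) Since $\Lambda\le\sqrt{n/N}$, Theorem 3.1 gives
$$R\gtrsim N^{-s/m}+\min\{N/n,\ N^{s/m}/\sqrt n\}\gtrsim\min\{n^{-s/(s+m)},\ n^{-\min(1/4,\,s/m)}\}.$$

We also have $R\gtrsim n^{-1/2}$. To see this, take labels in $\{\pm1\}$, independent of $x$, with mean $\theta$ or $-\theta$, where $\theta=1/(4\sqrt n)$. The excess risks over $f\equiv\pm1$ are $\theta\,\mathbb E(1\mp\bar f_{\hat w})$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. The two excess risks therefore sum to at least $\theta$.

For $m\le3s$, Theorem 3.3 matches these bounds with $N=\min\{n^{m/(2s)},n^{m/(s+m)}\}$ and $\Lambda=\sqrt{n/N}$, each reduced by the logarithmic factor its hypotheses require. For $m\ge3s$, part (a) matches them. ∎
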